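# Multiple testing with discrete data: where to stop the Benjamini–Hochberg–Heyse procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Doerge and Heyse define the Benjamini–Hochberg–Heyse (BHH) procedure through a sequence of adjusted p-values and leave its conservativeness open. We observe that this sequence is not monotone, so it matters where the procedure stops. Rejecting up to the last adjusted p-value below $\alpha$ can be anti-conservative. We prove that stopping at the first raw or adjusted p-value above $\alpha$ controls the false discovery rate (FDR) at level $\alpha\le 1/2$ for independent discrete p-values with arbitrary finite supports. The resulting procedure keeps every Benjamini–Hochberg rejection and uses Heyse's critical values with no correction factor. We also prove that the step-down procedure with these critical values is conservative at every level, even under exchangeable positive dependence. Both bounds are sharp for every number of false null hypotheses. The adaptive BHH procedure is not conservative under either stopping rule.

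## 1 Introduction

When p-values are discrete and have different supports, the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) overstates the expected number of false rejections. Heyse (2011) replaces its estimate $mt$ of that number, at threshold $t$, by the sum $Q(t)$ of the attainable significance levels. This can enlarge the critical values several times over.

Three kinds of results are available on the FDR of this idea.

1. The step-up procedure based on $Q$ can be anti-conservative (Heller and Gur, 2012; Döhler, 2016).
2. That procedure is BH applied to compound p-values, so its FDR is at most $1.93\alpha$ under independence (Barber and Samworth, 2025). Under arbitrary dependence the known guarantee costs a harmonic factor (Döhler, 2016).
3. Control at level $\alpha$ is restored under independence by dividing each summand of $Q$ by a factor of the form $1-F_i$ (Döhler, Durand and Roquain, 2018). The corrected procedures can lose BH rejections. The same authors give a rescaled BH procedure that loses none, but report that it gains less from discreteness.

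Chen, Doerge and Heyse (2018), henceforth CDH, state a version of Heyse's procedure whose adjusted p-values involve both $Q$ and the BH adjusted p-values. They argue that the known counterexamples concern other formulas, find their version conservative in simulations, and leave a proof open.

In this article we ask where their procedure should stop. Its adjusted p-values can cross $\alpha$ several times. Stopping at the first exceedance gives a procedure that steps *up* with the BH critical values and then steps *down* with Heyse's. We show that this procedure is conservative with no correction, provided that it rejects no p-value larger than $\alpha$. To our knowledge, this and the step-down result below are the first guarantees at level $\alpha$ for Heyse's uncorrected critical values with arbitrary heterogeneous supports.

Section 2 describes the two stopping rules. Section 3 gives the guarantees and their limits. Section 4 contains an application and Section 5 a discussion. Proofs and examples are in the appendices.

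## 2 The BHH procedure and two stopping rules

Let $P_1,\dots,P_m$ be p-values, and let $I_0$ and $I_1$ index the true and the false null hypotheses. We assume the following.

- **A0)** Each $P_i$ takes values in a known finite set $S_i\subset(0,1]$ containing $1$.
- **A1)** For $i\in I_0$, $\mathbb P(P_i\le t)\le t$ for all $t\in[0,1]$.
- **A2)** The null p-values are mutually independent and independent of $(P_i)_{i\in I_1}$.

Composite null hypotheses are allowed. A null p-value is called *exact* if equality holds in A1) at each of its atoms. Put
$$
g_i(t)=\max\big(\{0\}\cup (S_i\cap[0,t])\big),\qquad Q(t)=\sum_{i=1}^m g_i(t)\le mt .
$$

### 2.1 The adjusted p-values are not monotone

Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered p-values and $p_{[i]}=\min_{j\ge i}mp_{(j)}/j$. CDH set $p_{\langle m\rangle}=p_{(m)}$ and
$$
p_{\langle i\rangle}=\min\{p_{[i+1]},\,Q(p_{(i)})/i\},\qquad i<m .
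$$
Their Lemma B.1 states that $p_{\langle i\rangle}$ is nondecreasing. If so, it would be immaterial whether one rejects up to the last $i$ with $p_{\langle i\rangle}\le\alpha$ or stops at the first $i$ with $p_{\langle i\rangle}>\alpha$.

The statement is false. Take $\varepsilon=\alpha/12$ and
$$
S_1=\{6\varepsilon,10\varepsilon,1\},\qquad S_2=S_3=\{3\varepsilon,7\varepsilon,1\}. \tag{1}
$$
The outcome $(10\varepsilon,7\varepsilon,1)$ gives $p_{\langle1\rangle}=15\varepsilon>\alpha=p_{\langle2\rangle}$.

### 2.2 The stopped BHH procedure

We stop at the first $i$ with $\max\{p_{(i)},p_{\langle i\rangle}\}>\alpha$. Taking the maximum imposes the convention that an adjusted p-value is never smaller than the raw one. We call this the *cap*.

Let $B$ be the number of BH rejections. Then $p_{\langle i\rangle}\le\alpha$ for $i\le B$. For $B<i<m$, we have $p_{\langle i\rangle}\le\alpha$ exactly when $Q(p_{(i)})\le\alpha i$. The rule therefore takes the following form.

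> **Algorithm 1 (stopped BHH procedure).**
> 1. Set $R=B$.
> 2. While $R<m$, $p_{(R+1)}\le\alpha$ and $Q(p_{(R+1)})\le\alpha(R+1)$, increase $R$ by one.
> 3. Reject the hypotheses with the $R$ smallest p-values.

Let $b_k=\alpha k/m$, let $\mathcal S=\{b_1,\dots,b_m\}\cup\bigcup_iS_i$, and define
$$
\bar c_k=\max\{t\in\mathcal S:Q(t)\le\alpha k\},\qquad c_k=\min\{\bar c_k,\alpha\}\ge b_k .
$$
Algorithm 1 steps up along $(b_k)$ and then down along $(c_k)$. Unlike the step-up-down procedures of Tamhane, Liu and Dunnett (1998), it uses two sequences and a data-dependent starting rank.

## 3 Conservativeness

### 3.1 The stopped BHH procedure

**Theorem 1.** *Assume A0)–A2) and $0<\alpha\le1/2$. The stopped BHH procedure rejects every hypothesis rejected by the BH procedure, and its FDR is at most $\alpha$.*

The first claim holds by construction. The second is not an application of the usual leave-one-out argument. That argument bounds the FDR by $\sum_{i\in I_0}\mathbb E[g_i(c_{R_i})/R_i]$, where $R_i$ is the number of rejections after $P_i$ is set to zero. Since $R_i$ varies with $i$, the inequality $Q(c_k)\le\alpha k$ cannot be applied to the sum.

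Our proof instead integrates out a single null p-value and adds a correction of mean zero. The result is at most $\alpha$ for every outcome.

### 3.2 The step-down procedure under dependence

The *Heyse step-down procedure* rejects the hypotheses with the $R$ smallest p-values, where $R$ is the largest $k$ such that $p_{(u)}\le\bar c_u$ for all $u\le k$. It has no BH stage and no cap. For it, A2) can be replaced by the following condition.

- **A3)** There are uniform variables $U_i$, $i\in I_0$, with $P_i=\min\{s\in S_i:s\ge U_i\}$, such that $W=\big((U_i)_{i\in I_0},(P_i)_{i\in I_1}\big)$ has two properties:
  - (i) its law is unchanged by permuting the $U_i$;
  - (ii) $u\mapsto\mathbb P(W\in D\mid U_i\le u)$ is nonincreasing for every $i\in I_0$ and every decreasing set $D$.

Property (ii) is the positive regression dependence of Benjamini and Yekutieli (2001). For example, A3) holds when $Z$ is standard normal with a common nonnegative correlation, $U_i=\Phi(Z_i)$ for $i\in I_0$, and $P_i$ is a nondecreasing function of $Z_i$ for $i\in I_1$. Only the latent variables need be exchangeable, and the supports remain arbitrary.

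**Theorem 2.** *Let $0<\alpha<1$. Assume A0), A1), and either A2) or A3). The Heyse step-down procedure has FDR at most $\alpha$.*

For exact tests, this removes the denominators from the non-adaptive step-down procedure of Döhler et al. (2018) and extends the guarantee beyond independence.

### 3.3 Sharpness and limits

**Proposition 3.**

1. *For every fixed number of false null hypotheses, the supremum of the FDR in Theorem 1 and in Theorem 2 is $\alpha$.*
2. *For $\alpha\le1/8$, rejecting up to the last $i$ with $p_{\langle i\rangle}\le\alpha$ has FDR above $\alpha$ for some independent exact p-values, with or without the cap.*
3. *If $3\le m<1/(3\alpha)$, the adaptive BHH procedure of CDH has FDR at least $m\alpha/2$ for some independent p-values, under either stopping rule.*
4. *For $\alpha<1/3$, Theorem 2 fails if property (i) is dropped from A3).*

At $\alpha=0.05$, the third claim gives an FDR of at least $0.15$. As $\alpha\to0$, it gives FDRs arbitrarily close to $1/6$.

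Removing the correction can change the outcome completely. Let $S_j=\{t_j,1\}$ with $\alpha/(1+\alpha)<t_1<\dots<t_m\le\alpha$. Suppose that $P_j=t_j$ for $j\le m/2$ and $P_j=1$ otherwise. Algorithm 1 makes $\lfloor m/2\rfloor$ rejections. BH makes none. Neither do the corrected step-up and step-down procedures of Döhler et al. (2018), adaptive or not, because $t_j/(1-t_j)>\alpha$ for every $j$.

## 4 An application

The pharmacovigilance data of Heller and Gur (2012) give $m=2446$ Fisher exact tests of association between a drug and amnesia. Algorithm 1 can be carried out at $\alpha=0.05$ from Table 1 of Döhler (2016).

BH makes $24$ rejections. The step-up adjusted values $\min_{j\ge i}Q(p_{(j)})/j$ at ranks $25$, $26$ and $27$ are $0.0185$, $0.0323$ and $0.0348$, and the next exceeds $0.05$. Being strictly increasing, these three values equal $Q(p_{(i)})/i$. The cap is inactive, since the table gives $p_{(27)}\approx0.0015$.

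The stopped BHH procedure thus adds sertraline, ethanol and oxcarbazepine to the BH list. It makes the same $27$ rejections as Heyse's uncorrected step-up procedure.

## 5 Discussion

Under independence, Heyse's critical values can be used as they are, provided that they extend the BH rejections one step at a time. Doing so never loses a BH discovery, and the FDR bound cannot be lowered.

Some questions remain. We do not know whether the cap or the restriction $\alpha\le1/2$ can be removed from Theorem 1, or whether that theorem holds under A3). Algorithm 1 does not dominate the corrected step-up procedures, which can pass over a gap at which it stops. Finally, the estimator of CDH and its successors (Meah and Döhler, 2023) are designed for the BH critical values. Proposition 3 shows that the CDH estimator cannot simply be combined with $Q$.

## Appendix A. Proofs

Leave-one-out formulas for the FDR and telescoping over the number of rejections are standard (Benjamini and Yekutieli, 2001; Sarkar, 2002; Ferreira and Zwinderman, 2006). Trading the event that a p-value is small for the event that it is large is the device of Blanchard and Roquain (2009), Gavrilov, Benjamini and Sarkar (2009) and Döhler et al. (2018). The correction in Step 2 below builds on that device.

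### A.1 Two lemmas

Write $F_i$ for the distribution function of $P_i$, $i\in I_0$.

**Lemma A.1.** *Under A0)–A2), it suffices to prove an FDR bound for exact null p-values.*

*Proof.* The FDR is affine in the law of each null p-value. The laws on $S_i$ that satisfy A1) form a polytope. Suppose that $F_i(t)<t$ at an atom $t$. Then $t<1$, and a small mass can be moved in either direction between $t$ and the next atom without violating A1). Hence every vertex is exact. ∎

For an exact p-value, $F_i(t)$ is the largest atom not exceeding $t$, or $0$ if there is none. In particular $F_i\le g_i$, so
$$
\sum_{i\in I_0}F_i(c_k)\le\sum_{i\in I_0}F_i(\bar c_k)\le\alpha k. \tag{2}
$$

We apply Algorithm 1, with its critical values fixed, to any list $x$ of at most $m$ numbers. Put $b_0=c_0=0$. Let $N_x(t)$ count the entries not exceeding $t$, and let $x+y$ be the list with $y$ appended. Then
$$
B(x)=\max\{k:N_x(b_k)\ge k\},\qquad R(x)=\max\{k\ge B(x):N_x(c_u)\ge u\text{ for }B(x)<u\le k\}.
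$$
We have $N_x(b_B)=B$ and $N_x(c_R)=R$, and also $N_x(c_{R+1})=R$ if $R<m$. The rejected entries are those not exceeding $c_R$.

Equivalently, $R(x)$ is the largest rank reached by stepping down from any $u$ with $N_x(b_u)\ge u$. So neither $B$ nor $R$ decreases when an entry is added or lowered. The same holds for the following quantities, defined when $x$ has at most $m-1$ entries:
$$
T(x)=b_{B(x+0)},\qquad r(x)=R(x+0),
$$
$$
k(x)=\max\{R(x)+1,B(x+0)\},\qquad \theta(x)=\max\{c_{R(x)+1},T(x)\}.
$$

**Lemma A.2.**

(a) *$B(x+y)=B(x+0)$ if $y\le T(x)$, and $B(x+y)=B(x)$ otherwise.*

(b) *$N_x(\theta)=k-1$ and $k\le r$. Either $k=R+1$ and $\theta=c_k$ (type D), or $k\ge R+2$ and $\theta=b_k>c_{R+1}$ (type U).*

(c) *If $y\le\theta(x)$, then $y$ is rejected in $x+y$ and $R(x+y)=r(x)$. Otherwise $y$ is not rejected and $R(x+y)=R(x)$.*

(d) *Let $x$ have at most $m-2$ entries, and put $\tau(x)=\max\{\theta(x),T(x+0)\}$.*

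- *If $y\le\tau(x)$, then $y\le\theta(x+y)$.*
- *If $y>\tau(x)$, then $R$, $k$ and $\theta$ are the same for $x+y$ as for $x$.*
- *If $y\le\theta(x)$, then $r(x+y)=r(x+0)$, $\theta(x+y)=\theta(x+0)$ and $\tau(x)\le\max\{c_{R(x+y)},T(x+y)\}$.*

*Proof.* (a) Monotonicity gives $B(x+y)\le B(x+0)$. If $y\le T(x)$, the two lists have the same count at $T(x)$. Otherwise $y$ is not counted at any $b_u\le T(x)$.

(b) If $B(x+0)\le R+1$, then $T\le c_{R+1}$ and we have type D. Otherwise $N_x(T)=B(x+0)-1>R=N_x(c_{R+1})$, which gives type U. Finally, $r\ge B(x+0)$ and $r\ge R+1$.

(c) If $y\le T(x)$, the lists $x+y$ and $x+0$ begin stepping down at the same rank and have the same counts from there on.

If $T(x)<y\le\theta(x)$, then $x$ has type D and $R(x+y)\ge R(x)+1\ge B(x+0)$. The lists $x+y$ and $x+0$ have the same counts from $c_{R(x)+1}$ on. So $x+0$ stops no later than $x+y$, and monotonicity gives equality.

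If $y>\theta(x)$, neither $B$ nor the counts up to $c_{R(x)+1}$ change.

(d) The first two claims follow from monotonicity, from (c), and from (a) applied to $x+0$.

Now let $y\le\theta(x)$, so that $y\le c_{r(x)}$. Applying (c) to $x+0$ gives $r(x+y)=r(x+0)$. By (a), the numbers $T(x+y)$ and $T(x+0)$ are either equal or both smaller than $y$. Hence they have the same maximum with $c_{r(x)}$, which gives the remaining claims. ∎

### A.2 Proof of Theorem 1

We may assume that $I_0\ne\varnothing$ and that the null p-values are exact. We condition throughout on the p-values of the false null hypotheses.

**Case 1: $I_1=\varnothing$.** The FDR is $\mathbb P(R\ge1)$. Let $E=\{b_B>c_1\}$, and let $T_i$ be $T$ evaluated on the list without $P_i$. Outside $E$, a rejection requires some $P_i\le c_1$. On $\{P_i\le c_1\}$, Lemma A.2(a) shows that $E$ occurs exactly when $T_i>c_1$. Put $\rho=\min_i\mathbb P(T_i>c_1)$. By (2),
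$$
\mathbb P(R\ge1)\le\mathbb P(E)+\sum_iF_i(c_1)\mathbb P(T_i\le c_1)\le \mathbb P(E)+\alpha(1-\rho).
$$
On $E$ we have $1=\sum_l\mathbf 1\{P_l\le b_B\}/B$. Lemma A.2(a) then gives
$$
\mathbb P(E)=\frac\alpha m\sum_le_l,\qquad e_l=\mathbb E\Big[\frac{F_l(T_l)}{T_l}\mathbf 1\{T_l>c_1\}\Big].
$$
It suffices to show that $e_l\le\mathbb P(T_i>c_1)$ for all $i$ and $l$, since then $\mathbb P(E)\le\alpha\rho$.

This is clear for $i=l$. Otherwise, condition on the list $x$ without $P_i$ and $P_l$, and put $t=T(x+0)$. If $T(x)>c_1$, the right side is $1$. If $t\le c_1$, both sides vanish. In the remaining case the inequality reads $F_i(t)F_l(t)/t\le F_l(t)$, which holds by A1).

**Case 2: $I_1\ne\varnothing$.**

*Step 1: integrating out one p-value.* Fix $l\in I_0$ and put $I=I_0\setminus\{l\}$. Let $\mathbf p$ be the list without $P_l$. From now on, $R,T,k,\theta,r$ refer to $\mathbf p$.

Let $\mathcal V$ be the set of $i\in I$ rejected in $\mathbf p$, and let $\mathcal W=\{i\in I:P_i>\theta\}$. Put $V=|\mathcal V|$ and $\varphi=V/\max\{R,1\}$. Let $\varphi^+$ be the false discovery proportion for $\mathbf p+0$, with the zero counted as a true null hypothesis. By Lemma A.2(c) and monotonicity,
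$$
\mathrm{FDR}=\mathbb E\big[\varphi+F_l(\theta)(\varphi^+-\varphi)\big],\qquad \varphi^+\le1-\frac{R-V}{r}. \tag{3}
$$

*Step 2: a correction of mean zero.* Define
$$
s=\max\{c_R,b_k\},\qquad \lambda=\frac{F_l(\theta)}\alpha,\qquad \kappa=1-\lambda,\qquad \chi=\frac{1-\alpha}{1-s},\qquad \gamma=\frac{\chi\kappa\varphi}k .
$$
For $i\in I_0$, put $f_i=F_i(\theta)$, $a_i=F_i(s)$ and $d_i=f_i-a_i$. Since $s\le\theta\le\alpha\le1/2$, we have $0\le\lambda\le1$ and $1/2\le\chi\le1$. In type U, $s=\theta$ and every $d_i$ is zero.

A superscript $(i)$ denotes a quantity evaluated on the list $\mathbf p^{(i)}$, which is $\mathbf p$ without $P_i$. For $i\in I$, put $z_i=F_i(\tau^{(i)})$ and
$$
X_i=\mathbf 1\{P_i>\theta\}\Big[\Big(\frac\lambda r+\frac\kappa k\Big)f_i-\gamma d_i\Big],
$$
$$
\begin{aligned}
Y_i={}&\mathbf 1\{P_i\le\theta^{(i)}\}\Big[\lambda^{(i)}\Big(\frac{1-f_i}R+\frac{f_i-z_i}r\Big)+\frac{\kappa^{(i)}(1-z_i)}{k^{(i)}}\Big]\\
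&-\mathbf 1\{s^{(i)}<P_i\le\theta^{(i)}\}(1-z_i)\gamma^{(i)} .
\end{aligned}
$$

We claim that $\mathbb EX_i=\mathbb EY_i$. Condition on $x=\mathbf p^{(i)}$, and write $\theta'=\theta(x+0)\ge\tau^{(i)}$, $r_1=r(x)$ and $r_2=r(x+0)$. Lemma A.2(c) and (d) give the following.

- The event $\{P_i>\theta\}$ equals $\{P_i>\tau^{(i)}\}$. On it, $\theta,k,s,\lambda,\gamma$ take their values on $x$. Moreover, $r=r_1$ if $P_i>\theta'$ and $r=r_2$ otherwise.
- On $\{P_i\le\theta^{(i)}\}$, we have $R=r_1$, $r=r_2$ and $\theta=\theta'$.

Both conditional expectations therefore equal
$$
F_i(\theta^{(i)})\Big[\lambda^{(i)}\Big(\frac{1-F_i(\theta')}{r_1}+\frac{F_i(\theta')-z_i}{r_2}\Big)+\frac{\kappa^{(i)}(1-z_i)}{k^{(i)}}\Big]-\big[F_i(\theta^{(i)})-F_i(s^{(i)})\big](1-z_i)\gamma^{(i)} .
$$
By (3), it remains to prove that, for every outcome,
$$
\Gamma:=\varphi+f_l(\varphi^+-\varphi)+\sum_{i\in I}(X_i-Y_i)\le\alpha . \tag{4}
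$$

*Step 3: bounding $\sum Y_i$.* The event $\{P_i\le\theta^{(i)}\}$ is $\{i\in\mathcal V\}$. For such $i$, Lemma A.2 gives $k^{(i)}\le R$, $\lambda^{(i)}\le\lambda$ and $z_i\le a_i\le\alpha$.

Call $j\in\mathcal V$ *tight* if $P_j>s^{(j)}$. We first show that
$$
\sum_{j\text{ tight}}(1-z_j)\gamma^{(j)}\le\sum_{i\in\mathcal V}(1-z_i)\kappa^{(i)}\Big(\frac1{k^{(i)}}-\frac1R\Big). \tag{5}
$$

Let $j$ be tight and put $u=k^{(j)}$. Then $\mathbf p^{(j)}$ has type D. Exactly $u-1$ of its entries are at most $c_u$, and all of these are at most $c_{u-1}$. Since $c_{u-1}\le s^{(j)}<P_j\le c_u$, the entry $P_j$ is untied and has rank $u$ in $\mathbf p$. Thus different tight indices have different values of $u$, all at most $R$.

By exactness, $z_j\ge P_j>s^{(j)}$, so $(1-z_j)\chi^{(j)}\le1-\alpha$. Hence
$$
(1-z_j)\gamma^{(j)}\le(1-\alpha)\sum_{i\in\mathcal V^{(j)}}\frac{\kappa^{(j)}}{u(u-1)} , \tag{6}
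$$
where the sum is empty if $u=1$.

Take $i\in\mathcal V^{(j)}\subseteq\mathcal V$. The list $\mathbf p^{(i)}$ is obtained from $\mathbf p^{(j)}$ by raising $P_i$ to $P_j$. Therefore $R(\mathbf p^{(i)})\le u-1$ and $B(\mathbf p^{(i)}+0)\le u$. Both inequalities are strict, because $\mathbf p^{(i)}$ has only $u-2$ entries not exceeding $s^{(j)}=\max\{c_{u-1},b_u\}$.

It follows that $k^{(i)}\le u-1$. Then $\theta^{(i)}\le c_u=\theta^{(j)}$, so $\kappa^{(i)}\ge\kappa^{(j)}$. Summing (6) over tight $j$ gives at most
$$
(1-\alpha)\sum_{i\in\mathcal V}\kappa^{(i)}\sum_{u=k^{(i)}+1}^R\frac1{u(u-1)},
$$
which proves (5).

For $R\ge1$, put $\delta=1/R-1/r$. The bracket in $Y_i$ equals
$$
\frac{1-z_i}R-\lambda^{(i)}\delta(f_i-z_i)+(1-z_i)\kappa^{(i)}\Big(\frac1{k^{(i)}}-\frac1R\Big).
$$
So (5) gives
$$
\varphi-\sum_{i\in I}Y_i\le\sum_{i\in\mathcal V}\Big[\frac{z_i}R+\lambda^{(i)}\delta(f_i-z_i)\Big].
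$$
Each summand is nondecreasing in $z_i$ and in $\lambda^{(i)}$. Consequently,
$$
\Gamma\le\sum_{i\in\mathcal V}\Big(\frac{a_i}R+\lambda\delta d_i\Big)+\sum_{i\in\mathcal W}\Big[\Big(\frac\lambda r+\frac\kappa k\Big)f_i-\gamma d_i\Big]+f_l(\varphi^+-\varphi). \tag{7}
$$
This also holds for $R=0$, when the first sum is empty.

*Step 4: type U.* Here $\theta=\alpha k/m$. Exactly $k-1$ of the $m-1$ entries are at most $\theta$, so $|\mathcal W|\le m-k$. Using $f_i\le\theta$, $r\ge k$ and $\varphi^+\le1$ in (7), we obtain
$$
\Gamma\le\theta\varphi+\frac{(m-k)\theta}k+\theta(1-\varphi)=\alpha .
$$

*Step 5: type D.* If $R=0$, then (7) and (2) give $\Gamma\le\sum_{i\in I_0}F_i(c_1)\le\alpha$.

Let $R\ge1$. Then $k=R+1$, and $I$ is the disjoint union of $\mathcal V$ and $\mathcal W$. Put
$$
D_{\mathcal V}=\sum_{i\in\mathcal V}d_i,\qquad D_{\mathcal W}=\sum_{i\in\mathcal W}d_i,\qquad w=\alpha k-\sum_{i\in I_0}f_i,\qquad \mu=1-\frac kr .
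$$
By (2), $w\ge0$. Substitute the following into (7), where the inequality comes from (3):
$$
k\Big(\frac\lambda r+\frac\kappa k\Big)=1-\lambda\mu,\qquad k\delta=\frac1R+\mu,\qquad f_l=\lambda\alpha,
$$
$$
\varphi^+-\varphi\le(R-V)\delta,\qquad \sum_{i\in\mathcal W}f_i=\alpha k-w-f_l-\sum_{i\in\mathcal V}f_i .
$$
After dropping the nonpositive term $\mu\lambda\sum_{i\in\mathcal V}(f_i-\alpha)$, we get
$$
\begin{aligned}
k(\Gamma-\alpha)\le{}&\frac1R\sum_{i\in\mathcal V}(a_i+\lambda d_i-f_l)-D_{\mathcal V}-w-\chi\kappa\varphi D_{\mathcal W}\\
&+\mu\big[\lambda(D_{\mathcal V}+w)-\kappa f_l\big].
\end{aligned}\tag{8}
$$

The right side is affine in $\mu\in[0,1]$, so it suffices to consider the endpoints. Put
$$
L=D_{\mathcal V}+D_{\mathcal W}+w=\alpha k-f_l-\sum_{i\in I}a_i\ge0 .
$$

- At $\mu=0$, use $a_i\le s$ and $\lambda/R-1\le-\kappa$. The right side of (8) is at most $\varphi(s-f_l-\chi\kappa L)$.
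- At $\mu=1$, use $a_i+\lambda d_i-f_l=\kappa a_i+\lambda(f_i-\alpha)\le\kappa s$. The right side of (8) is at most $\kappa\varphi(s-f_l-\chi L)$.

Both bounds are nonpositive once we show that
$$
s-f_l\le\chi\kappa L. \tag{9}
$$

We may assume that $f_l<s$. Exactness then gives $a_l=f_l$. If $s=c_R$, then (2) gives $L\ge\alpha$. If $s=b_k$, then $\alpha k=ms$ and $|I|\le m-2$, so $L\ge2s-f_l$. This is the only place where $I_1\neq\varnothing$ is used.

Suppose that $L\ge\alpha$. The function $t\mapsto(t-f_l)(1-t)$ increases on $[0,1/2]$, so
$$
\chi\kappa L\ge\frac{(\alpha-f_l)(1-\alpha)}{1-s}\ge s-f_l .
$$
Otherwise $2s-f_l\le L<\alpha$. Then $\kappa L\ge L-f_l\ge2(s-f_l)$, and $\chi\ge1/2$. This proves (9), hence (4) and the theorem. ∎

### A.3 Proof of Theorem 2

Under A2), Lemma A.1 reduces the problem to exact p-values. These satisfy A3) with independent $U_i$ and possibly smaller supports. In either case, then, (2) holds and $\{P_i\le t\}=\{U_i\le F_i(t)\}$ almost surely.

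Let $A_k=\{R\ge k\}$, with $A_{m+1}=\varnothing$. Let $V_k$ count the null p-values not exceeding $\bar c_k$, and put $q_k=\mathbb EV_k\le\alpha k$. Then
$$
\mathrm{FDR}\le\alpha\sum_{k:\,q_k>0}\frac{\mathbb E[V_k\mathbf 1_{A_k}]-\mathbb E[V_k\mathbf 1_{A_{k+1}}]}{q_k}.
$$
The sum telescopes to at most $1$ provided that, for $k<m$ with $q_k>0$,
$$
\frac{\mathbb E[V_{k+1}\mathbf 1_{A_{k+1}}]}{q_{k+1}}\le\frac{\mathbb E[V_k\mathbf 1_{A_{k+1}}]}{q_k}.
$$
By taking weighted averages, this follows from
$$
\mathbb P(A_{k+1}\mid \bar c_k<P_j\le\bar c_{k+1})\le\mathbb P(A_{k+1}\mid P_i\le\bar c_k) \tag{10}
$$
for all $i,j\in I_0$ whose conditioning events have positive probability.

To prove (10), put $a=F_i(\bar c_k)$ and $f=F_j(\bar c_{k+1})$. Since $P_j$ has an atom in $(\bar c_k,\bar c_{k+1}]$, exactness gives $f>\bar c_k\ge a$.

Let $A^{j}$ be the decreasing event that the p-values other than $P_j$ pass the first $k$ steps on their own. Define $A^{ij}\subseteq A^j$ likewise, omitting both $P_i$ and $P_j$. When $P_j>\bar c_k$, the event $A_{k+1}$ implies $A^j$. By property (ii), the left side of (10) is therefore at most
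$$
\mathbb P\big(A^j\mid F_j(\bar c_k)<U_j\le f\big)\le\mathbb P(A^j\mid U_j\le f)\le\mathbb P(A^j\mid U_j\le a).
$$
It remains to show that
$$
\mathbb P(A^j,\,U_j\le a)\le\mathbb P(A_{k+1},\,U_i\le a).
$$

The event on the left is contained in $A_{k+1}$, because $U_j\le a$ implies $P_j\le\bar c_{k+1}$. This settles the case $i=j$.

For $i\ne j$, split that event according to whether $A^{ij}$ occurs. Off $A^{ij}$, the p-value $P_i$ is needed to pass the first $k$ steps, so $U_i\le a$. On $A^{ij}$, property (i) gives
$$
\mathbb P(A^{ij},\,U_j\le a)=\mathbb P(A^{ij},\,U_i\le a),
$$
and the last event is contained in $A_{k+1}$. Adding the two parts proves (10). ∎

## Appendix B. Proof of Proposition 3

All null p-values below are exact and mutually independent.

**Claim 1.** Take $K\ge0$ false null hypotheses with support $\{\varepsilon,1\}$, whose p-values always equal $\varepsilon$. Take $n$ true null hypotheses with supports $\{t_j,1\}$, where $\varepsilon<t_1<\dots<t_n<\alpha$ and $K\varepsilon+t_1\le\alpha$.

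For $t_1$ close enough to $\alpha$, we have $\alpha(j-1)<Q(t_j)\le\alpha j$ and $b_{m-1}<t_1$. Both procedures then reject the $K$ false null hypotheses. They go through the true ones in order, rejecting those with $P_j=t_j$, until $K+1$ p-values equal to $1$ have been met or the list ends.

Let $t_1\to\alpha$ and then $n\to\infty$. The number $V$ of false rejections converges in law to
$$
\mathbb P(V=v)=\binom{K+v}{v}\alpha^v(1-\alpha)^{K+1}.
$$
The FDR therefore converges to
$$
\sum_{v\ge1}\frac v{K+v}\mathbb P(V=v)=\sum_{v\ge1}\binom{K+v-1}{v-1}\alpha^v(1-\alpha)^{K+1}=\alpha .
$$
This is Haldane's (1945) identity for inverse binomial sampling.

**Claim 2.** Use the supports (1), with all three null hypotheses true. Here $Q(6\varepsilon)=\alpha$ and $Q(10\varepsilon)=2\alpha$. A rejection occurs if some p-value takes its lowest value. Failing that, it occurs if at least two take their middle values. The cap affects neither event. Their total probability is
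$$
(12\varepsilon-45\varepsilon^2+54\varepsilon^3)+(48\varepsilon^2-320\varepsilon^3)=\alpha+\varepsilon^2(3-266\varepsilon),
$$
which exceeds $\alpha$ for $\alpha<18/133$.

**Claim 3.** The adaptive procedure runs BHH at level $\alpha'=\alpha/\hat\pi_0^G$. When no support equals $\{1\}$, the estimator $\hat\pi_0^G$ is an average of the quantities
$$
\min\Big\{1,\ \frac1{(1-\tau)m}+\frac1m\sum_i\frac{\mathbf 1\{P_i>g_i(\tau)\}}{1-g_i(\tau)}\Big\}.
$$
In the example that follows, the guiding values $\tau$ prescribed by CDH lie in $[1/4,1/2]$.

Take one true null hypothesis with support $\{t,1\}$, where $t=m\alpha/2$. Take $m-1$ false null hypotheses with support $\{1/4,1\}$, whose p-values always equal $1/4$.

With probability $t$, the null p-value equals $t$. Then $4/(3m)\le\hat\pi_0^G\le2/m$, so $t\le\alpha'<1/4$. Moreover, $p_{\langle1\rangle}=t$ and $p_{\langle i\rangle}=1/4$ for $i\ge2$. Only the true null hypothesis is rejected, so the FDR is at least $t$.

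**Claim 4.** For small $\varepsilon>0$, take two true null hypotheses with supports $S_1=\{\alpha-2\varepsilon,1\}$ and $S_2=\{2\alpha,1\}$. Take two false null hypotheses whose p-values equal $\varepsilon$ if $P_2=2\alpha$, and equal $1$ otherwise. Property (ii) holds, and $Q(\alpha-2\varepsilon)=\alpha$ and $Q(2\alpha)=3\alpha$.

The false discovery proportion is at least $1/3$ when $P_2=2\alpha$. It equals $1$ when $P_2=1$ and $P_1<1$. Hence the FDR is at least
$$
\frac{2\alpha}3+(\alpha-2\varepsilon)(1-2\alpha),
$$
which exceeds $\alpha$ when $\alpha<1/3$ and $\varepsilon$ is small enough. ∎
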